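# Exceptional Families, Collapse of the Pareto Spectrum and Random Order Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m$ be fixed, and let $\sqrt n A_1,\dots,\sqrt n A_m$ be $n\times n$ matrices whose entries are independent copies of a random variable with mean 0, variance 1 and finite fourth moment. We prove that, almost surely as $n\to\infty$, all solutions of
$$u\wedge(\lambda u-A_1u)\wedge\dots\wedge(\lambda u-A_mu)=0,\qquad \|u\|=1,$$
approach one another, and every $\lambda$ approaches an explicit constant $\lambda_*$ depending only on $m$. For $m=1$ the whole Pareto spectrum shrinks to a point. This determines the asymptotic multiplier and direction of every exceptional family of every continuous mapping that behaves at infinity like $\bigwedge_l(\sigma I-A_l)x$. For $\sigma\ne\lambda_*$ we deduce that the alternative of Isac, Bulavski and Kalashnikov is almost surely exclusive in high dimension, if the constant terms are i.i.d., independent of the matrices and not identically zero, with finite variance and nonpositive mean. For $m=1$ and $0\le\sigma\ne1/\sqrt2$, absence of exceptional families is, in the same sense, equivalent to membership in Garcia's classes and to the $Q$-property.

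**Key words:** Exceptional family of elements, Pareto eigenvalue, random matrix, universality, order complementarity problem

## 1. Introduction

Many existence theorems in complementarity theory come from an alternative due to Smith [18] and to Isac, Bulavski and Kalashnikov [11]. If the complementarity problem of a continuous mapping has no solution, then the mapping has an exceptional family of elements.

The alternative does not describe this family, and its two branches can occur together. The authors of [11] asked for a test for the absence of exceptional families. They also asked how this property is related, for affine mappings, to the matrix classes of Garcia [8].

In this paper we answer these questions for large problems on $\mathbf R^n_+$ whose matrices have centered i.i.d. entries with finite fourth moment, apart from a multiple of the identity. We treat the explicit and the generalized order complementarity problems together.

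The main result, Theorem 8, is an asymptotic theorem of Perron–Frobenius type for matrices with no sign structure. The eigenvalue problem that governs exceptional families can have exponentially many solutions. For a random matrix, all its solutions, and all its approximate solutions, lie near a single pair. The limiting eigenvalue does not depend on the law of the entries, and a number of matrix–vector products independent of $n$ approximates the eigenvector.

For $m=1$ the constant $\lambda_*=1/\sqrt2$ is familiar from random Lotka–Volterra systems, whose uninvadable equilibria solve a linear complementarity problem with matrix $\sigma I-A_1$. Bunin [4] predicted a transition at this value by the cavity method, and equilibria are counted by methods of statistical physics in [15]. For independent entries, the rigorous results in [1], [10] concern the monotone range $\sigma>\sqrt2$. Our subject is the entire spectrum with its eigenvectors, for non-Gaussian entries and any fixed $m$. The solvability threshold is a consequence.

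We use Gordon's inequality [9] as in [19]. The passage to general entries uses Lindeberg's method with a smoothed minimum [6] and a separation of the large coordinates, as in [14]. Conditioning on an iteration is due to Bolthausen [2], and Celentano [5] combined it with Gaussian comparison. The step particular to complementarity is Proposition 4. It produces the collapse, and it also excludes localized eigenvectors, which are the obstacle to universality.

## 2. Preliminaries

The Euclidean space $\mathbf R^n$ is ordered by $\mathbf R^n_+$, with lattice operations $\wedge,\vee,x^+,x^-$. For a continuous mapping $f:\mathbf R^n_+\to\mathbf R^n$ we consider the problem
$$ECP(f):\quad\text{find }x\in\mathbf R^n_+\text{ such that }x\wedge f(x)=0 .$$
If $f=f_1\wedge\dots\wedge f_m$, this is the generalized order complementarity problem defined by the identity and $f_1,\dots,f_m$. If $f(x)=Mx+q$, it is the linear problem $LCP(M,q)$.

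**DEFINITION 1** ([11]). A set $\{x^r\}_{r>0}\subset\mathbf R^n_+$ is an *exceptional family* for $f$ if $\|x^r\|\to\infty$ as $r\to\infty$ and there are $\mu_r>0$ with $x^r\wedge(f(x^r)+\mu_rx^r)=0$. It is *regular* if $\|x^r\|=r$ for all $r$.

**THEOREM 1** ([11, Theorem 6], [18]). *If $ECP(f)$ has no solution, then $f$ has a regular exceptional family.*

Throughout the paper $m\ge1$ is fixed, and $\xi$ is a real random variable with
$$E\xi=0,\qquad E\xi^2=1,\qquad E\xi^4<\nu,\tag{1}$$
where $\nu\ge3$ is a constant. Given an infinite array $(\xi_{lij})$ of independent copies of $\xi$, we put $A_l=n^{-1/2}(\xi_{lij})_{i,j\le n}$ and
$$Ax=(A_1x,\dots,A_mx)\in\mathbf R^{mn}.$$
For $y=(y_1,\dots,y_m)\in\mathbf R^{mn}$ we write
$$\vee y=y_1\vee\dots\vee y_m,\qquad \varphi(y)=(\vee y)^+,\qquad \bar y=n^{-1/2}\sum_{l,i}y_{li}.$$
The mappings $\vee$ and $\varphi$ are nonexpansive and positively homogeneous.

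For $J\subset\{1,\dots,n\}$, the vector $x_J$ is obtained from $x$ by replacing the coordinates outside $J$ by zero. In $\mathbf R^{mn}$ this is done in every block. We put $A_{JS}x=(Ax_S)_J$ and $e=n^{-1/2}(1,\dots,1)\in\mathbf R^n$.

The letters $G\in\mathbf R^{mn\times n}$, $g\in\mathbf R^{mn}$, $h\in\mathbf R^n$ denote arrays of independent $N(0,1/n)$ variables, independent of one another and of $A$. The variables $Z_0,\dots,Z_m$ are independent and standard normal.

A property holds *eventually* if, almost surely, it holds for all large $n$. It is *likely* if it fails with probability at most $e^{-cn}$ for $n\ge n_0$. Here $c>0$ and $n_0$ may depend on the fixed constants and on the law of $\xi$, but they are uniform in the remaining data. Likely properties hold eventually.

**THEOREM 2** ([20]). *If the $\xi_{lij}$ are i.i.d. with mean 0, variance $s^2$ and finite fourth moment, then $\|A\|\to(1+\sqrt m)s$ almost surely.*

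Thus $\|A\|\le C_0:=2+\sqrt m$ eventually. For bounded or Gaussian entries this bound is likely, by concentration of convex Lipschitz functions. All the concentration inequalities that we use are in [3].

Truncate, center and normalize $\xi$, and apply Theorem 2 to the difference. For each $\tau>0$ this gives a bounded variable satisfying (1) whose matrix $A'$ obeys
$$\|A-A'\|\le\tau\quad\text{eventually}.\tag{2}$$
If $|\xi|\le B$, Hoeffding's inequality and $1/4$-nets of the unit spheres give
$$P\Big(\max_{|J|,|S|\le r}\|A_{JS}\|>t\Big)\le2\binom nr^29^{(m+1)r}e^{-nt^2/(8B^2)}.\tag{3}$$

**THEOREM 3** (Gordon [9]; see also [19]). *For every set $\mathcal T\subset\mathbf R^n\times\mathbf R^{mn}$ and every $\gamma>0$,*
$$P\big(\exists(v,y)\in\mathcal T:\|Gv-y\|<\gamma\big)\le2P\big(\exists(v,y)\in\mathcal T:\big\|\|v\|g-y\big\|<\langle h,v\rangle+\gamma\big).$$

To obtain this form, let $s$ range over the unit sphere and let $g_0\sim N(0,1/n)$ be independent. Compare the processes $\langle s,Gv\rangle+\|v\|g_0$ and $\|v\|\langle s,g\rangle-\langle h,v\rangle$. Their covariances differ by
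$$n^{-1}(1-\langle s,s'\rangle)(\|v\|\|v'\|-\langle v,v'\rangle),$$
which is nonnegative and vanishes for $v=v'$. Apply Gordon's min–max comparison with thresholds $\langle s,y\rangle+\gamma$, and use $P(g_0\le0)=1/2$.

Finally, for $t\in\mathbf R^m$, $\rho\ge0$ and $a\in\mathbf R^{mn}$ we define
$$D(t)=E\max(0,Z_1+t_1,\dots,Z_m+t_m)^2,\qquad \lambda_*=D(0)^{1/2},$$
$$N(\rho,a)=\big(E\|\varphi(\rho g+a)\|^2\big)^{1/2},\qquad N(a)=N(1,a).$$
Thus $\lambda_*^2=1/2$ for $m=1$, and $\lambda_*^2=3/4+1/(2\pi)$ for $m=2$. The function $N$ is Lipschitz in $(\rho,a)$, uniformly in $n$. It is convex and nondecreasing in $a$, and $N(0)=\lambda_*$.

The function $D$ is convex, and by symmetry $\nabla D(0)=d_0(1,\dots,1)$ with $d_0>0$. Hence
$$D(t)-D(ct)\ge(1-c)d_0\sum_lt_l\quad(0\le c\le1),\qquad N(a)^2\ge\lambda_*^2+d_0\bar a.\tag{4}$$

## 3. Exceptional Families of Random Mappings

Dividing an exceptional element by its norm leads to an approximate solution of the following eigenvalue problem.

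**DEFINITION 2.** A real number $\lambda$ is an *order eigenvalue* of $A$, with *eigenvector* $u$, if $\|u\|=1$ and $u\wedge(\lambda u-\vee Au)=0$. A triple $(u,\lambda,y)\in\mathbf R^n\times\mathbf R\times\mathbf R^{mn}$ is *admissible* if $u\wedge(\lambda u-\vee y)=0$.

For $m=1$, the order eigenvalues of $A$ are the negatives of the Pareto eigenvalues of $-A$ in the sense of Seeger [16].

An admissible triple satisfies $\varphi(y)=\lambda^+u$ and $|\lambda|\|u\|\le\|\vee y\|\le\|y\|$. It remains admissible under the following operations.

(O1) For some set $J$, replace $y_{li}$ by $\lambda u_i$ for all $l$ and all $i\in J$.

(O2) Replace $u$ by a vector $v\ge0$ whose support is contained in that of $u$, and add $\lambda(v-u)$ to each block of $y$.

We first study the event on the right side of Theorem 3.

**PROPOSITION 4.** *Given $\Lambda,\varepsilon>0$, there is $\gamma>0$ such that the following is likely, uniformly for $\rho\in[0,1]$ and $\|a\|\le\Lambda$. Let $(v,\lambda,y)$ be admissible, with $\|v\|=\rho$ and*
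$$\|\rho g+a-y\|\le\langle h,v\rangle+\gamma.\tag{5}$$
*If $\lambda\ge\lambda_*$ or $\bar a\ge-\gamma$, then $\|\rho g+a-y\|\le\varepsilon$, and hence $\|\varphi(\rho g+a)-\lambda^+v\|\le\varepsilon$.*

*Proof.* We work on the likely event $\|g\|\le2\sqrt m$, $\|h\|\le2$, and take $\gamma\le\min(1,\varepsilon/2)$. If $\rho\le\varepsilon/4$, the conclusion follows from (5). Otherwise we divide $v,y,a$ by $\rho$, which changes $\Lambda$ and $\gamma$ by a factor of at most $4/\varepsilon$. So we may assume $\rho=1$.

Put
$$z=\vee(g+a),\quad w=\lambda v-\vee y,\quad p=\langle z,v\rangle,\quad\eta=\langle h,v\rangle.$$
The numbers $\|z\|,\lambda,p,\eta$ are bounded in terms of $m$ and $\Lambda$. It suffices to prove $\eta\le\varepsilon/2$, so suppose that $\eta>\varepsilon/2$. By (5),
$$\Delta:=\|z-\lambda v+w\|^2-\eta^2\le5\gamma .$$
We shall bound $\Delta$ below by a positive constant depending only on $m,\Lambda,\varepsilon$. This is a contradiction for small $\gamma$.

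Let $U$ be the support of $v$. Since $w\ge0$ and $w_U=0$,
$$\Delta\ge\|z^+\|^2+\|z^-_U\|^2-2\lambda p+\lambda^2-\eta^2.\tag{6}$$

For $\theta\in[0,\pi]$ let $z_\theta=z\cos\theta+h\sin\theta$. The norms $\|z\|$, $\|z_\theta^+\|$ and $\|z_\theta^+\vee z^-\|$ are Lipschitz in $(g,h)$ and, on our event, in $\theta$. Fix $\tau>0$. By Gaussian concentration and a finite net of angles, it is likely that each norm is within $\tau$ of its root mean square for all $\theta$.

The pair $\sqrt n\,(z_i,(z_\theta)_i)$ has the law of
$$X=\max_l(t_l+Z_l),\qquad X_\theta=X\cos\theta+Z_0\sin\theta,$$
where $t_l=\sqrt n\,a_{li}$. For $\theta\le\pi/2$, the variable $X_\theta$ is the maximum of $m$ normal variables with means $t_l\cos\theta$, unit variances and nonnegative correlations. By Slepian's inequality [17], making them independent increases this maximum stochastically. Thus
$$E(X_\theta^+)^2\le D(t\cos\theta)\qquad(0\le\theta\le\pi/2).\tag{7}$$

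*Case 1: $\lambda\ge\lambda_*$.* Write $(\lambda,\eta)=R(\cos\theta,\sin\theta)$ with $R>0$. Then
$$\lambda p+\eta^2=R\langle z_\theta,v\rangle\le R\|z_\theta^+\|.$$
By (6) and (7),
$$\Delta\ge\|z^+\|^2+R^2-2R\|z_\theta^+\|\ge N(a)^2+R^2-2RN(a\cos\theta)-O(\tau).$$
Convexity and $N(0)\le\lambda$ give $RN(a\cos\theta)\le\lambda N(a)+(R-\lambda)\lambda$. Therefore
$$\Delta\ge(N(a)-\lambda)^2+(R-\lambda)^2-O(\tau).$$
Since $R-\lambda=\eta^2/(R+\lambda)$ is bounded away from zero, this suffices for small $\tau$.

*Case 2: $\bar a\ge-\gamma$.* Now write $(p,\eta)=R(\cos\theta,\sin\theta)$ with $R>0$. The angle lies in a fixed compact interval $\Theta\subset(0,\pi)$, and $R=\langle z_\theta,v\rangle\le\|(z_\theta^+)_U\|$. Since $\lambda^2-2\lambda p\ge-p^2$, inequality (6) gives
$$\Delta\ge\|z\|^2-\|z^-_{U^c}\|^2-\|(z_\theta^+)_U\|^2\ge\|z\|^2-\|z_\theta^+\vee z^-\|^2.\tag{8}$$
We claim that the continuous function
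$$\Psi(\theta,t)=E\big[X^2-(X_\theta^+\vee X^-)^2\big]-\big(1-(\cos\theta)^+\big)d_0\sum_lt_l$$
is strictly positive on $(0,\pi)\times\mathbf R^m$.

For $\theta\le\pi/2$ we have $(X_\theta^+\vee X^-)^2\le(X_\theta^+)^2+(X^-)^2$. The inequality is strict on the event $X<0<X_\theta$, which has positive probability. By (7), the expectation in $\Psi$ exceeds $D(t)-D(t\cos\theta)$, and (4) applies.

For $\theta>\pi/2$ we have $X_\theta\le X^-|\cos\theta|+Z_0^+\sin\theta$. Hence $(X_\theta^+\vee X^-)^2\le(X^-)^2+(Z_0^+)^2$, strictly when $X>0$ and $Z_0>0$. The expectation therefore exceeds $D(t)-1/2\ge D(t)-D(0)$, and (4) applies again. This proves the claim.

At least $3n/4$ indices $i$ satisfy $\sum_lna_{li}^2\le4\Lambda^2$. It follows from (8) that
$$\Delta\ge\tfrac34\min\{\Psi(\theta,t):\theta\in\Theta,\ \|t\|\le2\Lambda\}-d_0\gamma-O(\tau).$$
This is the required bound when $\gamma$ and $\tau$ are small. ■

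The next result transfers exponential estimates from $G$ to $A$. Arrays with $k$ columns carry the Frobenius norm, and index sets act on each column.

**PROPOSITION 5.** *Let $\xi$ be bounded, and fix $k\ge1$ and $\Lambda,\gamma,c>0$. There is $c'>0$ such that the following holds for all large $n$, uniformly in $S$ and $\mathcal T$. Let $|S|\le n^{0.9}$. Let $\mathcal T$ be a set of pairs $(V,Y)\in\mathbf R^{n\times k}\times\mathbf R^{mn\times k}$ with $\|V\|,\|Y\|\le\Lambda$ and $\max|V_{ij}|\le2n^{-0.45}$. If*
$$P\big(\exists(V,Y)\in\mathcal T,\ \exists J,\ |J|\le n^{0.85}:\ \|GV-Y_{(S\cup J)^c}\|<5\gamma\big)\le e^{-cn},\tag{9}$$
*then*
$$P\big(\exists(V,Y)\in\mathcal T:\ \|(AV-Y)_{S^c}\|<\gamma\big)\le e^{-c'n}.$$

*Proof.* Choose a $\gamma/(C_0+1)$-net $\mathcal N\subset\mathcal T$ with $|\mathcal N|\le e^{Cn}$. Put $K=n^{0.1}$ and $\psi(r)=r^2/(1+r^2/K^2)$, so that
$$\tfrac12\min(r^2,K^2)\le\psi(r)\le r^2.$$
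For $W\in\mathbf R^{mn\times n}$ and $\omega=(V,Y)\in\mathcal N$, let $H_\omega(W)$ be the sum of $\psi$ over the entries of $(WV-\sqrt nY)_{S^c}$. Let $H=\min_\omega H_\omega$. Since $\|A\|\le C_0$ is likely, it suffices to bound $P(H(\sqrt nA)\le4\gamma^2n)$.

Suppose that $H_\omega(\sqrt nG)\le7\gamma^2n$. Let $J$ be the set of indices $i\notin S$ at which one of the corresponding entries exceeds $K$ in absolute value. Then $|J|\le14\gamma^2n^{0.8}\le n^{0.85}$ and
$$\|(GV-Y)_{(S\cup J)^c}\|<4\gamma.\tag{10}$$

For fixed $J$, the existence of $\omega\in\mathcal N$ satisfying (10) depends only on the rows of $G$ outside $S\cup J$. So does the first such $\omega$ in a fixed enumeration. The other rows are independent of these, and $E\|(GV)_{S\cup J}\|^2=o(1)$ for fixed $V$. Hence, with conditional probability at least $1/2$, we have $\|(GV)_{S\cup J}\|\le\gamma$, and the event in (9) occurs. There are $e^{o(n)}$ sets $J$, so for large $n$
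$$P(H(\sqrt nG)\le7\gamma^2n)\le e^{-cn/2}.\tag{11}$$

Put $\alpha=c/(14\gamma^2)$, $\beta=C/\gamma^2$ and
$$\Phi=\Big(\sum_{\omega\in\mathcal N}e^{-\beta H_\omega}\Big)^{\alpha/\beta},\qquad\text{so that}\qquad e^{-\alpha H}\le\Phi\le e^{\alpha\gamma^2n}e^{-\alpha H}.$$
Let $\delta=Kn^{-0.45}=n^{-0.35}$, and regard $\Phi$ as a function of one entry $x$ of $W$. For $j=1,2,3$ we have $|\psi^{(j)}|=O(K^j)$. Hence $|H_\omega^{(j)}|=O(\delta^j)$ and $|\Phi^{(j)}|=O(\delta^j)\Phi$. In particular, $\Phi(x)\le\Phi(0)e^{O(\delta)|x|}$.

Whether $x$ has the law of $\xi$ or of $Z_0$, Taylor's formula gives
$$E\Phi(x)=\Phi(0)+\tfrac12\Phi''(0)+O(\delta^3)\Phi(0),$$
and $\Phi''(0)=O(\delta^2)\Phi(0)$. Replacing one entry therefore changes $E\Phi$ by a factor $1+O(\delta^3)$. There are $mn^2$ entries, and $n^2\delta^3=n^{0.95}$. Thus $E\Phi(\sqrt nA)\le e^{o(n)}E\Phi(\sqrt nG)$. By Markov's inequality and (11),
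$$P(H(\sqrt nA)\le4\gamma^2n)\le e^{5\alpha\gamma^2n+o(n)}\big(e^{-cn/2}+e^{-7\alpha\gamma^2n}\big)=e^{-cn/7+o(n)}.\qquad■$$

Proposition 5 does not apply to vectors with large coordinates. We now show that these coordinates carry little mass, and we determine the eigenvalue. For a unit vector $u\ge0$ put
$$S(u)=\{i:u_i>n^{-0.45}\},\qquad\text{so that }|S(u)|\le n^{0.9}.$$

**PROPOSITION 6.** *Assume (1). Given $\Lambda,\varepsilon>0$, there is $\gamma=\gamma(m,\nu,\Lambda,\varepsilon)>0$ with the following property. Let $b=b^{(n)}\in\mathbf R^{mn}$ be deterministic, with $\|b\|\le\Lambda$ and $\max|b_{li}|\le n^{-1/2}\log n$ for large $n$. Then, eventually, every admissible triple with*
$$\|u\|=1,\qquad\|Au+b-y\|\le\gamma,\qquad(\lambda\ge\lambda_*\ \text{ or }\ \bar b\ge-\gamma)$$
*satisfies $|\lambda-N(b)|\le\varepsilon$ and $\|u_{S(u)}\|\le\varepsilon$.*

*Proof.* By (2) we may assume that $\xi$ is bounded, provided that $\gamma$ does not depend on the bound. All constants in $O(\cdot)$ below depend only on $m,\nu,\Lambda$.

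Put $c_0=1/(16\sqrt\nu)$ and let $\varepsilon_1\le c_0$ be small. Let $\gamma_1\le1$ be given by Proposition 4 for $\Lambda+C_0$ and $\varepsilon_1$. Take $\gamma$ small compared with $\gamma_1$ and $\varepsilon_1$.

*Step 1: fixing the large coordinates.* Fix a set $S$ with $|S|\le n^{0.9}$, a vector $s$ supported in $S$ with $\|s\|\le1$, and $\rho\in[0,1]$ with $\|s\|^2+\rho^2\ge1/2$. Let $\mathcal F$ be generated by the entries $\xi_{lij}$ with $i\in S$ or $j\in S$. Put
$$a=(As+b)_{S^c},\qquad x=\varphi(\rho g+a).$$
The following properties are likely, uniformly in $(S,s,\rho)$:

(i) $\|A_{SS^c}\|\le C_0$, $\|a\|\le\Lambda+C_0$, $\bar a\ge\bar b-\gamma$, and $\|a_J\|\le\gamma_1/7$ whenever $|J|\le n^{0.85}$;

(ii) $\big|\|x\|-N(\rho,a)\big|\le\varepsilon_1$ and $\|A_{SS^c}x\|\le\varepsilon_1$;

(iii) $\|x\|\ge2c_0$ if $\bar b\ge-\gamma$.

Property (i) follows from the bound on $\|A\|$, from (3), from Hoeffding's inequality, and from $\|b_{S\cup J}\|=o(1)$.

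The first part of (ii) is Gaussian concentration. For the second, note that $x$ is independent of the block $A_{SS^c}$ and that $\|x\|=O(1)$ is likely. We apply Hoeffding's inequality on a $1/2$-net of the unit sphere of $\mathbf R^{m|S|}$, which has $e^{o(n)}$ points.

For (iii), put $\zeta_{li}=\sqrt n(\rho g+As)_{li}$. These variables are independent and centered, with $E\zeta^2\ge1/2$ and $E\zeta^4\le\nu(E\zeta^2)^2$. Hölder's inequality gives $E|\zeta|\ge(2\nu)^{-1/2}$. For real $t$ we have $E|\zeta|\le E|\zeta+t|+|t|\le2E|\zeta+t|$, and therefore
$$E(\zeta+t)^+\ge\tfrac14(2\nu)^{-1/2}+t/2.$$
Moreover,
$$\|x\|\ge\langle x,e\rangle\ge\frac1{mn}\sum_l\sum_{i\notin S}(\zeta_{li}+\sqrt n\,b_{li})^+.$$
The right side has mean at least $\frac14(2\nu)^{-1/2}-\gamma-o(1)$, which exceeds $2c_0$ by a fixed amount. Its centered summands are independent and uniformly subgaussian. This proves (iii).

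*Step 2: comparison.* Consider the admissible triples $(v,\lambda,y)$ such that
$$v_S=0,\quad\|v\|=\rho,\quad\max v_i\le n^{-0.45},\quad|\lambda|\le\Lambda+C_0+1,$$
and such that $\lambda\ge\lambda_*$ if $\bar b<-\gamma$. Let $\Omega$ consist of those that violate at least one of the inequalities
$$\lambda\ge c_0,\qquad\|(Av)_S\|\le(C_0+1)\varepsilon_1/c_0,\qquad|\lambda\rho-N(\rho,a)|\le2\varepsilon_1.\tag{12}$$
The set $\Omega$ is determined by $\mathcal F$. We claim that it is likely that
$$\|(Av+a-y)_{S^c}\|\ge\gamma_1/6\quad\text{for all }(v,\lambda,y)\in\Omega.\tag{13}$$

Condition on $\mathcal F$. By Markov's inequality, we may discard an exponentially small set of outcomes and assume that (i) holds and that (ii) and (iii) are conditionally likely.

Under (i)–(iii), any of the triples considered that satisfies $\|x-\lambda^+v\|\le\varepsilon_1$ also satisfies (12). Indeed, either $\lambda\ge\lambda_*\ge c_0$, or (iii) gives $\lambda^+\rho\ge c_0$. The other two inequalities then follow from (i) and (ii). Hence Proposition 4 and Theorem 3 show that it is likely that
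$$\|Gv+a-y\|\ge\gamma_1\quad\text{for all }(v,\lambda,y)\in\Omega.\tag{14}$$

Suppose that a triple in $\Omega$ satisfies $\|Gv-(y-a)_{(S\cup J)^c}\|<5\gamma_1/6$, with $|J|\le n^{0.85}$. Apply (O1) on $S\cup J$. The new triple is still in $\Omega$. It contradicts (14), because $v$ and $a$ vanish on $S$, $\|v_J\|=o(1)$, and $\|a_J\|\le\gamma_1/7$.

Thus (9) holds, with $\gamma_1/6$ in place of $\gamma$, for the pairs $(v,(y-a)_{S^c})$ coming from $\Omega$. We keep only the pairs whose second member has norm at most $C_0+1$, since the others satisfy (13) when $\|A\|\le C_0$. The vector $(Av)_{S^c}$ involves only the block $A_{S^cS^c}$, which is independent of $\mathcal F$. Proposition 5 now proves (13).

*Step 3: the union bound.* For each $S$, let $s$ range over a $\gamma$-net of the unit ball of $\mathbf R^S$, and let $\rho$ range over the multiples of $\gamma$. There are $e^{o(n)}$ choices of $(S,s,\rho)$ as in Step 1. So it is likely that (13) holds for all of them, that $\|A\|\le C_0$, and, by (3), that $\|A_{SS}\|\le\gamma$ for all these $S$.

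Let $(u,\lambda,y)$ be as in the statement, and put $S=S(u)$. Choose $s$ and $\rho$ with
$$\|s-u_S\|\le\gamma,\qquad\rho\le\|u_{S^c}\|<\rho+\gamma.$$
Let $v$ be the nonnegative multiple of $u_{S^c}$ with norm $\rho$. Operation (O2) gives an admissible triple $(v,\lambda,y')$ with $\|(Av+a-y')_{S^c}\|=O(\gamma)<\gamma_1/6$. By (13), it satisfies (12).

Since $u>0$ on $S$, we have $\lambda u_S=(\vee y)_S$. Consequently
$$c_0\|u_S\|\le\|y_S\|\le\|A_{SS}\|+\|(Av)_S\|+\|b_S\|+O(\gamma)=O(\varepsilon_1).$$
Hence $\|s\|$, $1-\rho$ and $\|a-b\|$ are $O(\varepsilon_1)$. The last inequality in (12) gives $|\lambda-N(b)|=O(\varepsilon_1)$. It remains to take $\varepsilon_1$ small. ■

To locate the eigenvectors we use the iteration
$$u^0=e,\qquad u^{j+1}=\lambda_*^{-1}\varphi(Au^j).\tag{15}$$

**PROPOSITION 7.** *Assume (1). Given $\varepsilon>0$, there are an integer $k$ and $\gamma>0$, depending only on $m,\nu,\varepsilon$, such that, eventually, every admissible triple with $\|u\|=1$ and $\|Au-y\|\le\gamma$ satisfies $\|u-u^k\|\le\varepsilon$.*

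*Proof. Step 1: a scalar recursion.* Let $Z,Z'$ be standard Gaussian vectors in $\mathbf R^m$, jointly Gaussian with cross-covariance $tI$. Write $\phi(Z)=\max(0,Z_1,\dots,Z_m)$ and
$$\kappa(t)=\lambda_*^{-2}E\,\phi(Z)\phi(Z').$$
The Hermite expansion of $\phi$ gives $\kappa(t)=\sum_r\kappa_rt^r$, where $\kappa_r\ge0$, $\sum\kappa_r=1$, and
$$\sum r\kappa_r=\lambda_*^{-2}E\|\nabla\phi(Z)\|^2=\lambda_*^{-2}P(\phi(Z)>0)\le1.$$
The last inequality holds because, given $\phi(Z)>0$, the first positive coordinate of $Z$ is half-normal and so has second moment 1.

Thus $\kappa$ is nondecreasing and 1-Lipschitz on $[0,1]$. It is strictly convex there, since $\phi$ is not affine. Hence $\kappa(t)>t$ on $[0,1)$, and the sequence $t_0=0$, $t_{j+1}=\kappa(t_j)$ tends to 1. Fix $k\ge1$ with $2(1-t_k)<\varepsilon^2/4$. Constants in $O(\cdot)$ may now depend on $k$.

*Step 2: Gaussian entries.* Let $A=G$. Choose successively orthonormal vectors $e_0,\dots,e_{k-1}$ with $u^j\in\operatorname{span}(e_0,\dots,e_j)$, and put $g_j=Ge_j$. We take $e_j$ to be a measurable function of $g_0,\dots,g_{j-1}$. Then the $g_j$ are independent copies of $g$, and they determine $u^0,\dots,u^k$.

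Let $\Pi$ be the projection onto the orthogonal complement of the $e_j$. Conditionally on the $g_j$, the matrix $G\Pi$ has the law of $G'\Pi$, where $G'$ is an independent copy of $G$. For unit vectors $u\in\mathbf R^n$ and $\alpha\in\mathbf R^{k+1}$ put
$$\alpha(u)=(\langle u,e_0\rangle,\dots,\langle u,e_{k-1}\rangle,\|\Pi u\|),\qquad z(\alpha)=\sum_{j<k}\alpha_jg_j+\alpha_kg .$$

Call an admissible triple *bad* if $\|u\|=1$ and $\|u-u^k\|>\varepsilon/2$. Apply Theorem 3 conditionally and integrate. The probability that some bad triple has $\|Gu-y\|<\gamma_2$ is at most twice the probability that some bad triple has
$$\|z(\alpha(u))-y\|<\langle h,\Pi u\rangle+\gamma_2.\tag{16}$$

Fix a small $\varepsilon_1$, and then a sufficiently small $\gamma_2$. It is likely that $\|h-\Pi h\|\le\gamma_2$ and that the linear mapping $z$ has norm $O(1)$. By Bernstein's inequality and a finite net, it is also likely that
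$$\big|\langle\varphi(z(\alpha)),\varphi(z(\alpha'))\rangle-\lambda_*^2\kappa(\langle\alpha,\alpha'\rangle)\big|\le\varepsilon_1\tag{17}$$
for all unit $\alpha,\alpha'$.

For fixed unit $\alpha$, the pair $(z(\alpha),h)$ has the law of $(g,h)$. Apply Proposition 4, with $\rho=1$ and $a=0$, at the points of a finite $\gamma_2$-net of the unit sphere. On a likely event, (16) then implies $\|\varphi(z(\alpha(u)))-\lambda^+u\|=O(\varepsilon_1)$. With (17) this gives
$$\|u-\lambda_*^{-1}\varphi(z(\alpha(u)))\|=O(\varepsilon_1).$$

Put $\hat u^j=u^j/\|u^j\|$. For $j<k$ we have $G\hat u^j=z(\alpha(\hat u^j))$ and $\langle\alpha(u),\alpha(\hat u^j)\rangle=\langle u,\hat u^j\rangle\in[0,1]$. By induction, (17) yields $\|u^{j+1}\|=1+O(\varepsilon_1)$ and
$$\langle u,\hat u^{j+1}\rangle=\kappa(\langle u,\hat u^j\rangle)+O(\varepsilon_1).$$
Hence $\|u-u^k\|^2\le2(1-t_k)+O(\varepsilon_1)<\varepsilon^2/4$, and the triple is not bad. So it is likely that no bad triple has $\|Gu-y\|<\gamma_2$.

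*Step 3: general entries.* The vector $u^k$ is a Lipschitz function of $A$ on sets bounded in operator norm. By (2) we may again assume that $\xi$ is bounded, provided that $\gamma$ does not depend on the bound.

We first show that, eventually, all coordinates of $u^0,\dots,u^k$ are at most $n^{-0.45}$. Fix $i$, and let $\tilde u^j$ be the iterates (15) after the $m$ rows of $A$ with index $i$ are replaced by zero. These iterates are independent of those rows. By Hoeffding's inequality and the Borel–Cantelli lemma, eventually
$$\|(A\tilde u^j)_{\{i\}}\|\le n^{-0.47}\|\tilde u^j\|=O(n^{-0.47})$$
for all $i$ and all $j<k$. Also,
$$\lambda_*\|u^{j+1}-\tilde u^{j+1}\|\le C_0\|u^j-\tilde u^j\|+\|(A\tilde u^j)_{\{i\}}\|.$$
Since $\tilde u^j_i=0$ for $j\ge1$, we obtain $u^j_i=O(n^{-0.47})$.

Let $\Lambda$ be a sufficiently large constant depending on $m$ and $k$. Let $\mathcal T$ consist of the pairs
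$$V=(v,v^0,\dots,v^{k-1}),\qquad Y=(y,y^0,\dots,y^{k-1})$$
of norm at most $\Lambda$ such that:

- $\|v\|=1$, and $(v,\lambda,y)$ is admissible for some $\lambda$;
- $v^0=e$ and $v^{j+1}=\lambda_*^{-1}\varphi(y^j)$ for $j<k$ (this also defines $v^k$);
- all coordinates of $v,v^0,\dots,v^k$ are at most $2n^{-0.45}$;
- $\|v-v^k\|>3\varepsilon/4$.

Suppose that $\|G\|\le C_0$ and $\|GV-Y_{J^c}\|<5\gamma_3$ for such a pair, with $|J|\le n^{0.85}$. The restrictions of $v$ and of the $v^j$ to $J$ have norm $o(1)$. Hence $\|v^{j+1}-\lambda_*^{-1}\varphi(Gv^j)\|=O(\gamma_3)$, so $v^k$ is within $O(\gamma_3)$ of the $k$-th iterate for $G$. After (O1) on $J$ we also have $\|Gv-y\|=O(\gamma_3)$. For small $\gamma_3$, this is excluded on the likely event of Step 2.

By Proposition 5 with $S=\emptyset$, it is therefore likely that $\|AV-Y\|\ge\gamma_3$ on $\mathcal T$.

Now let $(u,\lambda,y)$ be as in the statement. Take $\varepsilon'$ small compared with $\gamma_3$ and $\varepsilon$. If $\gamma\le\varepsilon'$ is small enough, Proposition 6 with $b=0$ gives $\|u_{S(u)}\|\le\varepsilon'$. Let $v$ be the normalization of $u_{S(u)^c}$, and apply (O2). Put $v^j=u^j$ and $y^j=Au^j$.

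The resulting pair has the first three properties above, and $\|AV-Y\|=O(\varepsilon')<\gamma_3$. So it does not have the fourth. Hence $\|u-u^k\|\le3\varepsilon/4+2\varepsilon'\le\varepsilon$. ■

We can now prove the main result.

**THEOREM 8.** *Let $m$ be fixed and assume (1). For every $\varepsilon>0$ there are $\gamma>0$ and an integer $k$ such that, almost surely, the following holds for all large $n$. If $u,w\in\mathbf R^n_+$ and $\lambda\in\mathbf R$ satisfy*
$$\|u\|=1,\qquad\langle u,w\rangle=0,\qquad\|\lambda u-(A_1u\vee\dots\vee A_mu)-w\|\le\gamma,$$
*then*
$$|\lambda-\lambda_*|\le\varepsilon\qquad\text{and}\qquad\|u-u^k\|\le\varepsilon,$$
*where $\lambda_*^2=E\max(0,Z_1,\dots,Z_m)^2$ and $u^k$ is given by (15).*

*In particular, almost surely, all order eigenvalues converge uniformly to $\lambda_*$, and the diameter of the set of all eigenvectors tends to zero.*

*Proof.* Add $\lambda u-\vee Au-w$ to each block of $Au$, and call the result $y$. Then $(u,\lambda,y)$ is admissible and $\|Au-y\|\le\sqrt m\,\gamma$. Apply Proposition 6 with $b=0$, and Proposition 7. ■

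**REMARK.** For $m=1$, the theorem applied to $-A$ shows that all Pareto eigenvalues of $A$ tend to $-1/\sqrt2$.

The expected number of eigenvalues suggests a different picture. Let the entries be Gaussian, and conjugate $A$ by the $2^n$ diagonal sign matrices, which preserves its law. Almost surely, each real eigenvalue of a principal submatrix gives an order eigenvalue for exactly two of these sign matrices. By the results of [7] on real eigenvalues, the expected number of order eigenvalues is asymptotic to $2\sqrt{n/\pi}$, and their mean distribution becomes uniform on $[-1/\sqrt2,1/\sqrt2]$. Theorem 8 shows that almost all of this expectation comes from events of vanishing probability.

For $\sigma\in\mathbf R$ we put
$$F_\sigma(x)=\sigma x-\vee Ax=(\sigma I-A_1)x\wedge\dots\wedge(\sigma I-A_m)x.$$

**DEFINITION 3.** A continuous mapping $f:\mathbf R^n_+\to\mathbf R^n$ is *$\gamma$-close to $F_\sigma$ at infinity* if
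$$\limsup_{\|x\|\to\infty}\frac{\|f(x)-F_\sigma(x)\|}{\|x\|}<\gamma.$$
The mapping $f$ may depend on $A$ in any way.

**THEOREM 9.** *Assume (1), and let $\varepsilon,\gamma,k$ be as in Theorem 8. Eventually, the following statements hold for all $\sigma$ and all $f$ that are $\gamma$-close to $F_\sigma$ at infinity.*

(a) *Every exceptional family for $f$ satisfies, for all large $r$,*
$$|\mu_r-(\lambda_*-\sigma)|\le\varepsilon,\qquad\Big\|\frac{x^r}{\|x^r\|}-u^k\Big\|\le\varepsilon.$$

(b) *If $\sigma\ge\lambda_*+\varepsilon$, then $f$ has no exceptional family, and $ECP(f)$ has a solution.*

(c) *If $\sigma<\lambda_*-\varepsilon$, then $f$ has an exceptional family.*

*Proof.* Suppose that $x\wedge(f(x)+\mu x)=0$, where $\mu\in\mathbf R$ and $\|x\|$ is large. Theorem 8 applies to
$$u=\frac{x}{\|x\|},\qquad w=\frac{f(x)+\mu x}{\|x\|},\qquad\lambda=\sigma+\mu.$$
This proves (a). Since $\mu_r>0$, statement (b) follows from (a) and Theorem 1.

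For (c), let $\Sigma_r=\{x\ge0:\|x\|=r\}$, which is homeomorphic to a simplex. Choose $C>r^{-1}\max_{\Sigma_r}\|f\|$. On $\Sigma_r$ we have $\langle x,Cx-f(x)\rangle>0$, so $(Cx-f(x))^+\ne0$. Rescaling this vector to norm $r$ defines a continuous mapping of $\Sigma_r$ into itself.

By Brouwer's theorem, $(Cx^r-f(x^r))^+=c_rx^r$ for some $x^r\in\Sigma_r$ and $c_r>0$. With $\mu_r=c_r-C$ we obtain
$$f(x^r)+\mu_rx^r=(Cx^r-f(x^r))^-,$$
and so $x^r\wedge(f(x^r)+\mu_rx^r)=0$. By the first paragraph, $\mu_r\ge\lambda_*-\varepsilon-\sigma>0$ for all large $r$. After a shift of the index, these points form an exceptional family. ■

The fixed point argument, applied to $F_0$, also shows that order eigenvalues exist for every $A$.

## 4. Applications to Complementarity Problems

We first prove a converse of Theorem 1 for random problems. For $q=(q_1,\dots,q_m)\in\mathbf R^{mn}$ put
$$f_q(x)=\bigwedge_{l=1}^m\big((\sigma I-A_l)x+q_l\big).$$

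**THEOREM 10.** *Assume (1), and fix $\sigma\ne\lambda_*$. Let the $q_{li}$ come from an infinite i.i.d. array, independent of the matrices, with finite variance, $Eq_{11}\le0$ and $P(q_{11}\ne0)>0$. Eventually, the following statements are equivalent:*

(i) *$\sigma>\lambda_*$;*

(ii) *$f_q$ has no exceptional family;*

(iii) *$f_q$ has no regular exceptional family;*

(iv) *the order complementarity problem $ECP(f_q)$ has a solution;*

(v) *$ECP(f_{q'})$ has a solution for every $q'\in\mathbf R^{mn}$.*

*Proof.* Each $f_{q'}-F_\sigma$ is bounded, so Theorem 9 gives (i)⇒(ii) and (i)⇒(v). The implications (ii)⇒(iii) and (v)⇒(iv) are immediate, and (iii)⇒(iv) is Theorem 1. It remains to show that (iv) eventually fails when $\sigma<\lambda_*$.

By the law of large numbers, $\|q^-\|^2/n$ has a positive limit. In particular, a solution $x$ is nonzero. Put
$$u=x/\|x\|,\qquad t=\sqrt n/\|x\|,\qquad y=Au-tq/\sqrt n.$$
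Then $(u,\sigma,y)$ is admissible. From $f_q(x)\ge0$ we obtain $\|q^-\|\le(\sqrt m|\sigma|+C_0)\|x\|$. Hence $t\le T$ for a deterministic constant $T$.

Let $\hat q$ be obtained from $q$ by replacing by zero the entries larger than $\sqrt{\log n}$ in absolute value. Almost surely, $\|q-\hat q\|=o(\sqrt n)$. For $0\le t'\le T$, the vectors $b_{t'}=-t'\hat q/\sqrt n$ eventually satisfy the bounds of Proposition 6 with a deterministic $\Lambda$. Moreover,
$$\bar b_{t'}\to-t'mEq_{11}\ge0.$$

Condition on the array $(q_{li})$. Apply Proposition 6, with $\varepsilon=(\lambda_*-\sigma)/2$, at each point $t'$ of a sufficiently fine finite grid in $[0,T]$. For the grid point nearest to $t$ we have $\|Au+b_{t'}-y\|\le\gamma$. By (4),
$$\sigma\ge N(b_{t'})-\varepsilon\ge\lambda_*-\varepsilon-o(1),$$
which is a contradiction. ■

**COROLLARY.** *Let all entries of $M\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$ be independent copies of a variable satisfying (1). Then the probability that $LCP(M,q)$ has a solution tends to zero as $n\to\infty$.*

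*Proof.* Take $m=1$, $\sigma=0$ and $A=-M/\sqrt n$. ■

**REMARK.** Some restriction on $q$ is needed in Theorem 10. If $q\ge0$ and $\sigma<\lambda_*$, then $x=0$ is a solution, while Theorem 9 provides an exceptional family.

We turn to Garcia's classes [8]. A matrix $M$ belongs to $E(d)$ if, for each nonzero solution $z$ of $LCP(M,d)$, there is $x\ne0$ with
$$0\le x\le z,\qquad0\le-M^Tx\le Mz+d.\tag{18}$$
The class $L(d)$ is $E(d)\cap E(0)$. Its subclass $L^*(d)$ consists of the matrices for which $LCP(M,d)$ and $LCP(M,0)$ have only the zero solution.

A matrix $M$ is a *$Q$-matrix* if $LCP(M,q)$ is solvable for every $q$. If all coordinates of $d$ are positive, every matrix in $L^*(d)$ is a $Q$-matrix [8], [12].

**THEOREM 11.** *Assume (1). Let $m=1$, fix $\sigma\ge0$ with $\sigma\ne1/\sqrt2$, and put $M=\sigma I-A$. Eventually, the following statements are equivalent:*

(i) *$\sigma>1/\sqrt2$;*

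(ii) *for every $q$, the mapping $x\mapsto Mx+q$ has no exceptional family;*

(iii) *for some $q$, this mapping has no exceptional family;*

(iv) *$M\in L^*(e)$;*

(v) *$M\in L(d)$ for some $d$ with positive coordinates;*

(vi) *$M$ is a $Q$-matrix.*

*Proof.* Theorem 9 gives the equivalence of (i), (ii) and (iii). Theorem 10, with all coordinates of $q$ equal to $-1$, gives (i)⇔(vi). Clearly (iv)⇒(v).

(v)⇒(vi). Suppose that $LCP(M,d)$ or $LCP(M,0)$ has a nonzero solution. Then (18) gives $x\ne0$ with $x\wedge(-M^Tx)=0$. So $-\sigma\le0$ is an order eigenvalue of $-A^T$. This contradicts Theorem 8 for the array $(-\xi_{1ji})$. Hence $M\in L^*(d)$, and $M$ is a $Q$-matrix.

(i)⇒(iv). By (2) and (3), there is a constant $T$ such that, eventually, $\|A_{UU}\|\le1/2$ whenever $|U|\le9n/T^2$. If (iv) fails, then by scaling some unit vector $u$ solves $LCP(M,te)$ for some $t\ge0$.

Suppose that $t>T$. On the support $U$ of $u$ we have $(Au)_i\ge t/\sqrt n$. Since $\|A\|\le3$, it follows that $|U|\le9n/T^2$. Then
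$$\sigma=\langle u,Au\rangle-t\langle u,e\rangle\le\|A_{UU}\|\le1/2,$$
contrary to (i).

Suppose that $t\le T$. The triple $(u,\sigma,Au-te)$ is admissible, and $\sigma\ge\lambda_*$. Apply Proposition 6 to $b=-t'e$, with $\varepsilon=(\sigma-\lambda_*)/2$ and $t'$ in a fine finite grid of $[0,T]$. It gives
$$\sigma\le N(-t'e)+\varepsilon\le\lambda_*+\varepsilon,$$
again a contradiction. ■

**REMARK.** The authors of [11] suggested that absence of exceptional families goes substantially beyond coercivity. Here the difference can be measured.

A coercive mapping $Mx+q$ satisfies $\langle Mu,u\rangle>0$ for all nonzero $u\ge0$. For Gaussian entries, the maximum of $\langle Au,u\rangle$ over nonnegative unit vectors tends to 1, by the result of Montanari and Richard [13] applied to $(A+A^T)/\sqrt2$. Therefore, for Gaussian entries and $1/\sqrt2<\sigma<1$, with probability tending to one every mapping $Mx+q$ is noncoercive and has no exceptional family.

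**OPEN PROBLEMS.** Our results leave the following questions unanswered.

(1) Does the conclusion of Theorem 8 about exact eigenvalues hold under a finite variance alone?

(2) What is the typical number of order eigenvalues? Theorem 8 shows that they are close together, but it does not assert uniqueness.

(3) What is the probability of solvability at $\sigma=\lambda_*$, and where is the threshold when $Eq_{11}>0$?

## Conclusions

For large matrices with centered i.i.d. entries and finite fourth moment, all exceptional families of the mappings considered here have approximately the same multiplier and the same direction. The multiplier is $\lambda_*-\sigma$, whatever the law of the entries. The iteration (15) computes the direction to any fixed accuracy in $O(n^2)$ operations.

Within this model and away from $\sigma=\lambda_*$, the test requested in [11] is the inequality $\sigma>\lambda_*$. Under the assumptions of Theorems 10 and 11, the same inequality characterizes solvability and membership in Garcia's classes. These results are asymptotic and concern the orthant. They do not settle the questions of [11] for arbitrary matrices.
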